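# How Much Must Rational Agents Know About the Network Size? Tight Bounds for Knowledge Sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

In Knowledge Sharing, the agents of a synchronous network compute a function of their inputs. The function has $k\ge2$ values, all equally likely as long as one input is unknown. When agents know only a prior $\sigma$ on the network size, one of them may pose as several in order to obtain the value it prefers. Afek, Mansour, Rafaeli and Sulamy showed that no equilibrium exists if $\sigma$ allows all sufficiently large sizes. They gave an equilibrium for rings when $\sigma$ is supported in $[\alpha,2\alpha-1]$.

We determine the priors that admit an equilibrium for every $k$. For the class of $\kappa$-connected networks, $\kappa\ge2$, they are exactly those whose smallest and largest sizes $\alpha,\beta$ satisfy $\beta\le2\alpha+\kappa-3$. Our protocol answers the open question of Afek et al. on general graphs. If the support is any infinite set, then in every protocol a cheater that chooses its duplicates during the run can force its value with probability arbitrarily close to $1$.

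We also treat a given large $k$, for rings with a uniform prior. As $\alpha\to\infty$, the largest ratio $\beta/\alpha$ admitting an equilibrium is $2+k^{-1/2+o(1)}$ for every such function, and $2+(1+o(1))\sqrt{2/k}$ for the sum modulo $k$. The previous protocol reaches $2+2/(k-2)$.

## 1 Introduction

Cooperative processors can count themselves before they start a computation. Rational agents cannot rely on such a count, because any one of them may report a whole subnetwork that does not exist. This deviation is called duplication, or a Sybil attack [11]. The other agents can recognize it when the resulting size contradicts what they knew beforehand.

Suppose, for example, that the members of a network choose among $k$ options by adding their private random numbers modulo $k$. A member that poses as most of the network may learn the other numbers while it can still change its own. If everyone knows that there are between $100$ and $199$ members, it has little room to do so. If there may be $210$ members, it must weigh the gain against the risk of reporting an impossible size.

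Afek, Mansour, Rafaeli and Sulamy [4] formalized this situation by giving the agents a prior on the size $n$. For Knowledge Sharing they proved impossibility when the prior allows every sufficiently large size. For priors on an interval $[\alpha,\beta]$ they analyzed one algorithm, which works in rings and withstands $d\le n$ duplicates. Their first open question asks for such an algorithm in general graphs.

We give that algorithm, together with a lower bound for all protocols. In $2$-connected networks, the simplest case of the lower bound says that an equilibrium requires

$$\Pr[n_1+n_2\in\operatorname{supp}\sigma]\le 1/k \tag{1}$$

for independent $n_1,n_2\sim\sigma$. The algorithm and the lower bound characterize the priors that work for every $k$. For a given large $k$, a second algorithm shows that (1) is asymptotically exact for the modular sum in rings with a uniform prior.

Table 1 compares the results. In it, $\alpha$ and $\beta$ are the minimum and the supremum of the support, and $o(1)$ refers to $k\to\infty$.

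| Setting | Afek et al. [4] | This paper |
|---|---|---|
| Duplicates tolerated | $d\le n$ in rings | $d\le n+\kappa-2$ in $\kappa$-connected graphs (Theorem 3.2) |
| Infinite support | Some gain for a cheater, if all large sizes are allowed | Utility arbitrarily close to $1$, for any infinite support (Theorem 4.2) |
| Equilibrium for every $k$ | In rings, if $\beta\le2\alpha-1$ | In $\kappa$-connected graphs, iff $\beta\le2\alpha+\kappa-3$ (Theorem 5.1) |
| Largest $\beta/\alpha$ for $k$ values (ring, uniform prior, $\alpha\to\infty$) | At least $2+2/(k-2)$ | $2+k^{-1/2+o(1)}$; for the modular sum, $2+(1+o(1))\sqrt{2/k}$ (Theorem 5.3) |

*Table 1: Results for Knowledge Sharing.*

### 1.1 Related Work

Protocols for networks of rational agents were introduced by Abraham, Dolev and Halpern [1]. The Wake-Up and Knowledge Sharing building blocks come from [2]. The closest work to ours is [4]. Its earlier version [5] argues that no protocol withstands more than $n$ duplicates, and states a bound of $2\alpha-2$ for rings. Other work considers a limited id space [7], and coalitions when $n$ is known [3, 17].

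Our lower bound rests on a product inequality for cheating probabilities. Such inequalities are due to Kitaev for two parties and to Ambainis, Buhrman, Dodis and Röhrig for many (see [6] for both). Goldreich, Goldwasser and Linial [13] studied the corresponding classical bounds. We prove the version we need by conditioning on success, as in the biased-continuation attack of [8]. Joining copies of a network is a classical technique [12], and [4] joins two subnetworks. The new step is to join independent samples from the cheater's belief, which gives one attack that works without knowing $n$.

Our first algorithm follows the share-then-reveal approach of [10], using Shamir's secret sharing [16] and Chaum's cancelling pads [9]. The second narrows the set of possible outcomes in stages, as do random selection protocols for a dishonest majority [13, 14]. For arbitrary functions it adapts the balanced partitions of [13].

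## 2 Model

We use the model of [4]. The network is a simple graph $G$ on $n$ agents with unlimited computational power. It belongs to a known class, which is either all $\kappa$-vertex-connected graphs for some $\kappa\ge2$, or all rings. For rings we put $\kappa=2$. Agents start together and communicate in rounds. The messages of a round are chosen before any message of that round is received.

An agent initially knows its id, input, preference and incident ports. The model of [4] disregards id collisions. We make this exact by drawing ids independently and uniformly from $[0,1]$. Message spaces are standard Borel, and strategies are measurable.

### 2.1 Priors on $n$

All agents know a prior $\sigma$ on the possible sizes. Write $\alpha=\min\operatorname{supp}\sigma\ge\kappa+1$ and $\beta=\sup\operatorname{supp}\sigma$. A network is *admissible* if it is in the class and its size is in $\operatorname{supp}\sigma$.

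The *belief* of an agent is a distribution over admissible networks with a marked position of that agent's degree. It is independent of ids and inputs. In a ring, every agent believes that $n\sim\sigma$. In general graphs we assume only that some agent does, and we place no condition on its belief about the topology.

### 2.2 Knowledge Sharing

Inputs are independent and uniform in a finite set $X$. A public function $q$ maps the list of inputs, ordered by id, to one of $k\ge2$ values. It has the *Full Knowledge* property: if all inputs but one are fixed and the remaining one is uniform, then the value of $q$ is uniform. The *modular sum* is the example $X=\mathbb Z_k$, $q(x)=\sum_v x_v$.

A protocol must be correct on every admissible network. That is, if all agents follow it, then almost surely they all output the value of $q$.

### 2.3 Equilibrium

Each agent prefers one value. Its utility is $1$ if all agents output that value, and $0$ otherwise. Following a protocol therefore gives expected utility $1/k$. We treat the preferences of the other agents as part of their independent private coins.

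**Definition 2.1 (Equilibrium).** A protocol is an *equilibrium* if no agent, whatever its id, input and preference, has a strategy with expected utility above $1/k$ when the others follow the protocol. It is a *belief-free equilibrium* if this holds for every belief, and hence even for an agent that is told the topology and its position in it.

A profitable deviation at a set of histories of positive probability yields a profitable strategy. The definition thus also covers deviations during the run.

### 2.4 Sybil Attacks

There is one cheater, $a$, and it may send arbitrary messages. In particular, it may simulate a subnetwork and decide on its size as the run proceeds. The set $H$ of honest agents is connected, because $G$ is $2$-connected. An honest agent whose check fails *aborts* by outputting $\bot$, which leaves the cheater with utility $0$.

## 3 Algorithms

### 3.1 Building Blocks

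**Wake-Up.** In round 1, each agent sends its id to its neighbors. It then floods a record of its id and the ids it received. Of the records bearing a given id, an agent keeps and forwards only the first.

Once an agent has a record for every id mentioned in its records, it freezes this table. Let $N$ be the number of records. The agent checks that the table describes an admissible network $G'$ and was complete by round $N+1$. In round $N+2$ it sends the table to its neighbors and checks that it receives the same table from each.

We call Wake-Up *successful* if all honest agents pass these checks. Since $H$ is connected, they then hold the same $G'$, with correct honest records. The ids sent by $a$ in round 1 are almost surely not honest ids. Hence $G'$ induces the true graph on $H$, and the edges leaving $H$ are the edges of $a$.

The remaining nodes of $G'$ form the set $S$ of *duplicates*. With $d=|S|$ we have $N=n-1+d$. We name the nodes $1,\dots,N$ in order of id.

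**Publish.** Designated agents flood labelled values for $N$ rounds, again keeping the first value for each label. Neighbors then compare tables. An agent aborts if a value is missing or out of range, or if the tables differ. Absent an abort, all honest agents hold the same table, and its honest entries are correct.

In the analysis we let the cheater see all honest values of the call first, and then either choose the values of $S$ or cause an abort. Such a cheater can simulate a real one, since all honest messages in the call are determined by those values and by the cheater's messages. We stop the execution at the first abort.

**Share($t$).** Let $\mathbb F$ be the smallest prime field with more than $\max(N,|X|)$ elements, and identify $X$ with a subset of it. Each agent $v$, with secret $x_v$, picks a uniform polynomial $f_v$ of degree at most $t$ with $f_v(0)=x_v$. The following steps run in parallel for all ordered pairs $(v,w)$.

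1. Each agent $j$ sends a fresh uniform pad $r_{jl}\in\mathbb F$ to each neighbor $l$.
2. Each agent $j$ computes $z_j=\sum_l(r_{lj}-r_{jl})$, summing over its neighbors. Agent $v$ adds $f_v(w)$ to $z_v$.
3. Each $j\ne w$ publishes $z_j$. Agent $w$ records the *share* $y_{vw}=\sum_jz_j$.

In an honest run the pads cancel, so $y_{vw}=f_v(w)$.

**Open.** Each $v$ publishes $f_v$. Every agent checks that $\deg f_v\le t$, that $f_v(0)\in X$, and that $f_v(w)=y_{vw}$ for every share it holds.

**Lemma 3.1.** If $d\le t$, then the cheater's view of Share($t$), together with the shares $y_{vw}$ for $v\in S$ and $w\in H$, is independent of the honest secrets.

*Proof.* Fix the cheater's coins, and hence the pads it sends. Let $\Omega$ consist of:

- the honest pads in all instances $(v,w)$ with $v\in S$;
- all pads sent from $H$ to $S$;
- the values $f_v(w)$ for $v\in H$ and $w\in S$.

This includes at most $t$ evaluations of each honest polynomial, all at nonzero points. So $\Omega$ is independent of the honest secrets.

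Condition on $\Omega$ and on the honest polynomials, and consider an instance with $v\in H$. Since $H$ is connected, the pads inside $H$ contribute a uniform vector of sum zero to $(z_j)_{j\in H}$. Thus $(z_j)_{j\in H}$ is uniform subject to its sum, which is $f_v(w)$ plus a signed sum of known pads. If $w\in S$, this sum is determined by $\Omega$. If $w\in H$, then $z_w$ is withheld and the other coordinates are uniform.

Different instances use independent pads. Therefore $\Omega$ and the published honest values are jointly independent of the honest secrets. They determine the cheater's view and the shares in the statement. ∎

### 3.2 Knowledge Sharing in General Graphs

Secret sharing alone binds the cheater when it has fewer duplicates than there are honest agents. One simultaneous exchange of shares extends this range, because it makes the duplicates adjacent to $H$ commit as well.

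> **Algorithm 1: Knowledge Sharing in a $\kappa$-connected graph**
>
> 1. Run Wake-Up.
> 2. Run Share($t$) on the inputs, with $t=\lfloor(N+\kappa-1)/2\rfloor$.
> 3. In a single round, each agent $w$ sends all its shares $(y_{vw})_v$ to all its neighbors.
> 4. Run Open, checking also the shares received in Step 3.
> 5. Output $q(f_1(0),\dots,f_N(0))$.

An honest run is correct, takes $O(n)$ rounds, and sends polynomially many ids and field elements.

**Theorem 3.2.** Condition on any successful Wake-Up with $d\le n+\kappa-2$. For every strategy of the cheater and every value $c$, the probability that all honest agents output $c$ in Algorithm 1 is at most $1/k$.

*Proof.* The assumption says that $2d\le N+\kappa-1$, so $d\le t$.

Let $\partial H$ be the set of duplicates with an honest neighbor. If $\partial H=S$, then $|H\cup\partial H|=N\ge t+1$, because $\kappa\le N-1$. Otherwise $\partial H$ separates $G'$, so it has at least $\kappa$ nodes and

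$$|H\cup\partial H|\ge N-t+\kappa\ge t+1.$$

After Step 3, the honest agents together hold a share of each $v\in S$ at every point of $H\cup\partial H$. At most one polynomial of degree at most $t$ agrees with all these shares. Let $\tilde x_v$ be its constant term. If there is no such polynomial with constant term in $X$, an abort is certain, and we let $\tilde x_v$ be a fixed element of $X$.

The cheater chooses its messages in Step 3 before receiving the honest ones. So $(\tilde x_v)_{v\in S}$ is determined by the data in Lemma 3.1, and is independent of the honest inputs. Absent an abort, the output is $q$ applied to the honest inputs and the values $\tilde x_v$. By Full Knowledge, this quantity is uniform. ∎

For $\kappa=2$ the condition is $d\le n$, which answers the first open question of [4].

## 4 Impossibility With Unbounded Support

We first prove a lower bound for any prior. The cheater imagines a network made of several samples from its belief, and puts the real network in place of one of them.

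**Theorem 4.1.** Fix a protocol, a value $c$, and an agent $a$ with any belief. Let $m\ge2$, and let $n_1,\dots,n_m$ be independent sizes drawn from that belief. Let $\ell$ be an integer, with $\ell\ge m$ for rings and $\ell\ge\kappa$ for $\kappa$-connected graphs. Then the supremum, over strategies of $a$, of the probability that all agents output $c$ is at least

$$\left(\frac1k\,\Pr\Big[\ell+\sum_{i=1}^m(n_i-1)\in\operatorname{supp}\sigma\Big]\right)^{1/m}.$$

*Proof.* **The imagined network.** Draw $m$ independent networks from the belief, with their ids, inputs and coins. Delete $a$ from each and leave its edges dangling. Call the results *blocks*. Join them through a *hub* of $\ell$ new agents with independent ids, inputs and coins, as follows.

For rings, arrange the blocks cyclically and put at least one hub node in every gap, in a fixed pattern. The result is a ring.

For $\kappa$-connected graphs, make the hub a clique. In each block, attach the edge from port $j$ of $a$ to hub node $\min(j,\kappa)$. To check $\kappa$-connectivity, delete a set $U$ of at most $\kappa-1$ nodes. A nonempty clique remains of the hub.

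- If $U$ misses the hub, every surviving node of a block could still reach $a$ in the sampled network. It therefore reaches the hub.
- Otherwise each block loses at most $\kappa-2$ nodes, so it stays connected. One of its $\kappa$ disjoint edges to the hub survives.

In both constructions the blocks are pairwise nonadjacent, and the size is $\ell+\sum_i(n_i-1)$.

Run the protocol on this network for $T$ rounds. Let $E$ be the event that all agents in all blocks have output $c$, and let $p=\Pr[E]$. By correctness and Full Knowledge, the limit of $p$ as $T\to\infty$ is at least the expression in parentheses in the theorem. It suffices to assume $p>0$ and find a strategy that succeeds with probability at least $p^{1/m}$.

**The attack.** Write the transcript as a sequence of entries. For each round, list first the messages from the hub to the blocks, and then the messages to the hub from blocks $1,\dots,m$ in turn. At the end, add one bit for each block, telling whether all its agents have output $c$. Each entry has an owner: $0$ for the hub, or $i$ for block $i$.

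The parts have independent private data and interact only through the transcript. Their data therefore remain independent given any prefix. Let $K_j$ be the conditional law of entry $j$ given the earlier entries. For an entry of block $i$, this law depends only on that block's exchanges with the hub in earlier rounds. It does not depend on how the hub generated its messages.

Let $Z_j$ be the probability of $E$ given the first $j$ entries, so $Z_0=p$. Define

$$K_j^*=(Z_j/Z_{j-1})\,K_j,$$

with the ratio read as $1$ if $Z_{j-1}=0$. The laws $K_j^*$ generate the distribution $Q$ of the transcript conditioned on $E$. Let $P_i$ be the distribution that uses $K_j$ for entries with owner $i$, and $K_j^*$ for all others.

For $i\ge1$, the cheater can realize $P_i$. It lets the real honest agents play block $i$, samples all other entries from $K_j^*$, and outputs $c$. The hub's entry comes first in each round, so the cheater sends its messages before it needs the honest messages of that round. It never needs the final bits. Its success probability is at least $P_i(E)$.

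**The estimate.** Let $L_i$ be the product of $Z_j/Z_{j-1}$ over the entries with owner $i$. Then $dQ=L_i\,dP_i$. Since $Q(E)=1$,

$$\mathbb E_Q[1/L_i]\le P_i(E).$$

The product $L_0L_1\cdots L_m$ telescopes to $1/p$, $Q$-almost surely. By Hölder's inequality,

$$\prod_{i=0}^mP_i(E)\ \ge\ \prod_{i=0}^m\mathbb E_Q[1/L_i]\ \ge\ \Big(\mathbb E_Q\Big[\prod_{i=0}^mL_i^{-1/(m+1)}\Big]\Big)^{m+1}=p.$$

As $P_0(E)\le1$, some $i\ge1$ has $P_i(E)\ge p^{1/m}$. ∎

Taking $\kappa=m=\ell=2$ gives (1). Letting $m$ grow gives the following strengthening of the impossibility theorem of [4].

**Theorem 4.2.** Suppose that $\operatorname{supp}\sigma$ is infinite. For every $q$, every protocol and every $\varepsilon>0$, an agent with any belief has a strategy with expected utility at least $1-\varepsilon$. This holds for rings and for $\kappa$-connected graphs.

*Proof.* Assume $\varepsilon<1$, and choose $b$ with $\Pr[n_1\le b]\ge1-\varepsilon/2$. When all $n_i\le b$, the sum $\sum_i(n_i-1)$ takes at most $mb$ values. Some value $s$ therefore has probability at least $(1-\varepsilon/2)^m/(mb)$.

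The support is infinite, so there is an $\ell\ge\max(m,\kappa)$ with $s+\ell\in\operatorname{supp}\sigma$. Theorem 4.1 gives the bound $(1-\varepsilon/2)(mbk)^{-1/m}$, which exceeds $1-\varepsilon$ for large $m$. ∎

## 5 How Much Knowledge Is Enough?

### 5.1 Arbitrary Priors

**Theorem 5.1.** Let $\sigma$ be any prior, for $\kappa$-connected graphs or for rings.

1. If $\beta\le2\alpha+\kappa-3$, then Algorithm 1 is a belief-free equilibrium for every $k$ and $q$.
2. Otherwise, no $q$ has a belief-free equilibrium, and no $q$ with $k>\sigma(\alpha)^{-2}$ has an equilibrium.

Thus Knowledge Sharing has an equilibrium for every $k$ if and only if $\beta\le2\alpha+\kappa-3$.

*Proof.* In the first case, every successful Wake-Up has

$$d=N-n+1\le2\alpha+\kappa-2-n\le n+\kappa-2,$$

so Theorem 3.2 applies in every admissible network.

In the second case, choose $s\in\operatorname{supp}\sigma$ with $s\ge2\alpha+\kappa-2$. Apply Theorem 4.1 to a belief concentrated on size $\alpha$, with $m=2$ and $\ell=s-2(\alpha-1)\ge\kappa$. The bound is $k^{-1/2}>1/k$, so there is no belief-free equilibrium.

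An agent that believes $n\sim\sigma$ can use the strategies obtained for its belief conditioned on $n=\alpha$. The supremum of its utility is then at least $\sigma(\alpha)k^{-1/2}$. This exceeds $1/k$ when $k>\sigma(\alpha)^{-2}$. ∎

The geometric prior of [4] satisfies $\sigma(\alpha+j)>2^{-j-1}$ for $0\le j\le\beta-\alpha$. For this prior the threshold hardly depends on $k$.

**Corollary 5.2.** For $\kappa=2$ and the geometric prior, no protocol is an equilibrium if $\beta\ge2\alpha+1$, or if $\beta=2\alpha$ and $k\ge4$.

*Proof.* We have $\Pr[n_1+n_2=2\alpha]>1/4$ and $\Pr[n_1+n_2=2\alpha+1]>1/4$. Apply (1). ∎

### 5.2 A Uniform Prior in a Ring

For the rest of Section 5, the network is a ring and $\sigma$ is uniform on $[\alpha,\beta]$, with $\beta\ge2\alpha$. Put

$$\lambda=\frac{\beta-2\alpha+1}{\beta-\alpha+1},\qquad \lambda^+=\frac{\beta-2\alpha+3}{\beta-\alpha+1}.$$

These differ by less than $2/\alpha$. For large $\alpha$, the condition of [4] amounts to $\lambda\le2/k$.

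**Theorem 5.3.** For rings with this prior:

1. If $\lambda\ge\sqrt{2/k}$, then no protocol is an equilibrium, for any $q$.
2. For every $0<\varepsilon<1$ and $k\ge k_0(\varepsilon)$, if $\lambda^+\le(1-\varepsilon)\sqrt{2/k}$, then the modular sum has an equilibrium.
3. For every $0<\varepsilon<1$ and $k\ge k_0(\varepsilon)$, if $\lambda^+\le k^{-1/2-\varepsilon}$, then every $q$ has an equilibrium.

When $\alpha\to\infty$ with $\beta/\alpha$ bounded, the difference between $\beta/\alpha$ and $2+\lambda/(1-\lambda)$ tends to zero. This gives the ratios in Table 1.

*Proof of part 1.* Counting pairs gives

$$\Pr[n_1+n_2\le\beta]=\frac{(\beta-2\alpha+1)(\beta-2\alpha+2)}{2(\beta-\alpha+1)^2}>\frac{\lambda^2}2\ge\frac1k,$$

which violates (1). ∎

Parts 2 and 3 use a common algorithm. A cheater with few duplicates will be bound to its inputs. A cheater with many will be caught unless $n$ is close to $\alpha$. Even then it will win with probability only about $k^{-1/2}$, whereas the algorithm of [4] lets it choose the output.

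> **Algorithm 2: Knowledge Sharing in a ring**
>
> 1. In round 1, send the agent's id on both ports. In rounds $2,\dots,\beta$, forward on each port what arrived on the other in the previous round. Then complete Wake-Up, with its clock delayed by $\beta-1$ rounds. Check that the messages received in the first $\beta$ rounds are those of an honest run on $G'$.
> 2. Run Share($N-\alpha+1$) on the inputs.
> 3. Run a subroutine *Release*, which uses the inputs and fresh coins and returns a value $o$.
> 4. Run Open for Step 2. Output $o$ if $o=q(f_1(0),\dots,f_N(0))$, and abort otherwise.

Sections 5.3 and 5.4 give two versions of Release. Both return the value of $q$ in an honest run. We first limit the way in which $d$ can depend on $n$, refining an argument used for Coloring in [4].

**Lemma 5.4.** For every strategy there is a random variable $D\in\mathbb N\cup\{\infty\}$, independent of $n$ and the honest inputs, such that whenever Step 1 succeeds, either $d=D$ or $n\le\min(d,D)$.

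*Proof.* Let $h=n-1$. Draw two infinite sequences of ids, independently of $n$. Label the honest path from its left end with the first $\lceil h/2\rceil$ terms of one, and from its right end with the first $\lfloor h/2\rfloor$ terms of the other.

Consider an imaginary run in which the cheater has the same coins and receives the $j$-th terms of the two sequences in round $j$, for all $j\le\beta$. Let $\tau$ be the first round by which two of its sent messages coincide. Put $D=2\tau-1$ if its two messages in round $\tau$ are equal, and $D=2\tau-2$ otherwise. If there is no such round, put $\tau=D=\infty$. Then $D$ has the required independence.

The cheater receives the same messages in both runs through round $\lfloor h/2\rfloor$. It therefore sends the same messages through round $\lfloor h/2\rfloor+1$.

Suppose Step 1 succeeds, with duplicate ids $e_1,\dots,e_d$ in ring order. In each round $j\le d$, the cheater must have sent $e_j$ and $e_{d+1-j}$. Its first coincidence is thus in round $\lfloor d/2\rfloor+1$, and the two messages of that round are equal exactly when $d$ is odd.

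If $\tau\le\lfloor h/2\rfloor+1$, it follows that $d=D$. Otherwise neither run has a coincidence by round $\lfloor h/2\rfloor+1$. Then both $d$ and $D$ are at least $2\lfloor h/2\rfloor+2\ge n$. ∎

Call Release *$A$-secure* if the following holds after every successful Step 1, when the honest inputs are independent and uniform. For every strategy and every value $c$, it returns $c$ without an abort with probability at most $A$, and with probability at most $A/2$ if $d<n$.

**Lemma 5.5.** If Release is $A$-secure and $A\lambda^+\le2/k$, then Algorithm 2 is an equilibrium.

*Proof.* Let $t=N-\alpha+1$. Always $d=N-n+1\le t$. By Lemma 3.1, the honest inputs are still independent and uniform, given the cheater's view, when Release begins. Condition on $D$, which leaves $n$ uniform.

Suppose $D\le\alpha-2$. Then $n>D$, so success in Step 1 forces $d=D$. The honest agents hold $N-d\ge t+1$ shares of each duplicate's polynomial. As in Theorem 3.2, these shares fix the duplicates' inputs independently of the honest ones. Step 4 then limits the utility to $1/k$.

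Suppose $D\ge\alpha-1$. Success in Step 1 leaves two cases.

- If $n\le D$, then $d\ge n$, so $2n-1\le N\le\beta$. The utility is at most $A$.
- If $n>D$, then $d=D<n$ and $n\le\beta+1-D$. The utility is at most $A/2$.

With $D'=\min(D,(\beta+1)/2)$, the first case covers at most $D'-\alpha+1$ values of $n$, and the second at most $\beta+1-2D'$. The expected utility is at most

$$\frac{A(D'-\alpha+1)+\frac A2(\beta+1-2D')}{\beta-\alpha+1}=\frac{A\lambda^+}2\le\frac1k.\qquad∎$$

Both versions of Release use the fact that almost half of the reported ring is honest. In parts 2 and 3 we have $\lambda^+\le\sqrt{2/k}$, so

$$\tfrac32\le\tfrac12(\beta-2\alpha+3)\le\beta/\sqrt k.$$

Hence $\alpha-1\ge\frac12+\beta(\frac12-k^{-1/2})$. For $k\ge36$, using $\alpha\le N\le\beta$, we obtain

$$|H|\ge\lceil N/2\rceil-N/\sqrt k,\qquad N\ge\beta/3\ge\sqrt k/2. \tag{2}$$

Give the nodes positions in $\mathbb Z_N$, starting from the smallest id and moving toward its neighbor with the smaller id. For $M\le N$ and any shift $\rho$, we will use the following fact:

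$$\text{any $h$ consecutive positions contain at least $\lfloor hM/N\rfloor$ of the positions $\rho+\lfloor jN/M\rfloor$.} \tag{3}$$

Indeed, a half-open interval of length $h$ contains at least that many multiples of $N/M$.

### 5.3 Releasing the Modular Sum

Eight agents, evenly spaced around the ring, each hold back a part of the sum. A random rotation makes it likely that four of them are honest. Put $B=k^{1/6}$ and $R=\lfloor(k/2)^{1/8}\rfloor$.

> **Algorithm 3: Release for the modular sum**
>
> 1. For $i=1,2,3$ in turn, the agent at position $\lfloor(i-1)N/3\rfloor$ publishes a uniform $\rho_i\in\{0,\dots,\lceil N/B^{i-1}\rceil-1\}$. Let $\rho=\rho_1+\rho_2+\rho_3$. For $j=1,\dots,8$, let $v_j$ be the agent at position $\rho+\lfloor jN/8\rfloor$.
> 2. Each $v_j$ draws a uniform $b_j\in\{0,\dots,R^{9-j}-1\}$. Its *masked input* is $x_{v_j}-b_j\bmod k$. For every other agent, the masked input is its input.
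> 3. Run Steps 2–4 of Algorithm 1 on the masked inputs. Let $s$ be their sum.
> 4. For $j=1,\dots,8$ in turn, $v_j$ publishes $b_j$. Return $s+b_1+\dots+b_8\bmod k$.

*Proof of Theorem 5.3, part 2.* Let $\nu$ be the number of honest agents among $v_1,\dots,v_8$. For large $k$, (2) and (3) show that $\nu\ge3$, and that the agent choosing some $\rho_i$ is honest.

Extend the honest arc at one end, if necessary, to length $\lceil N/2\rceil$. By (2) this adds at most $N/B^3$ positions, and by (3) the extended arc contains at least four of the $v_j$. So $\nu=3$ requires $\rho$ to lie in one of eight cyclic intervals. Each has at most $N/B^3$ elements and is fixed before Algorithm 3 begins.

Given the choices preceding the honest $\rho_i$, the probability that the later choices can bring $\rho$ into a given one of these intervals is at most

$$\frac{N/B^3+\sum_{l=i+1}^{3}N/B^{l-1}}{N/B^{i-1}}\le\frac3B.$$

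Thus $\Pr[\nu=3]\le24/B$.

Now condition on Step 1. For $0\le j\le8$, the sum $b_{j+1}+\dots+b_8$ lies in a fixed interval $I_j$ of integers with

$$|I_j|=1+\sum_{l=j+1}^8(R^{9-l}-1)\le\frac{R^{9-j}}{R-1}.$$

The result can be $c$ only if, for every $j$,

$$c-s-b_1-\dots-b_j\in I_j\pmod k. \tag{4}$$

The honest masked inputs are uniform and independent of the honest $b_j$. So an honest $b_j$ is still uniform given everything before its publication. Its $R^{9-j}$ possible values are distinct modulo $k$, and it satisfies (4) with conditional probability at most $1/(R-1)$. Hence the result is $c$ with probability at most $(R-1)^{-\nu}$.

If $d<n$, Theorem 3.2 applies to Step 3. The probability that this step ends without an abort and (4) holds for $j=0$ is then at most $|I_0|/k\le R/(2(R-1))$. This factor multiplies the previous bound.

Algorithm 3 is therefore $A$-secure with

$$A=\frac R{R-1}\left(\frac1{(R-1)^4}+\frac{24}{B(R-1)^3}\right)=\big(1+O(k^{-1/24})\big)\sqrt{2/k}.$$

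For large $k$ we have $A\lambda^+\le2/k$, and Lemma 5.5 applies. ∎

### 5.4 Releasing an Arbitrary Function

For a general function, a few agents reveal their inputs gradually, in a way that keeps every value rare among the remaining possibilities. The following auxiliary lemma adapts the balanced partitions of [13]. A *box* is a product $Y_1\times\dots\times Y_M$ of finite sets, called its *sides*. A *line* is obtained by fixing all coordinates but one.

**Lemma 5.6.** Fix $M$, and let $k$ be sufficiently large. Suppose that $|Y|>k^3$, and that a function $g$ on $Y^M$ takes each of its $k$ values equally often on every line. There is a rule that starts from $Y^M$ and repeatedly partitions one side of the current box, with the following property. Whichever part is kept at each step, the rule stops at a box in which every side has at least $k^{1/M}$ elements and every value occurs at most $2\cdot4^M(\ln k)^{2M}$ times.

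*Proof.* **First stage.** Maintain numbers $\gamma_j$, initially $1$, such that each value occupies at most a fraction $\gamma_j/k$ of each line in direction $j$.

While the longest side $Y_j$ has size $K>k^3$, put $\eta=K^{-1/6}$ and consider splitting $Y_j$ in two by independent fair coins. We require that both parts have size in $(1\pm\eta)K/2$. We also require that each value occurs at most $(1+\eta)\gamma_jK/(2k)$ times in each part of each line in direction $j$.

There are at most $4K^M$ requirements. By the Chernoff bound, each fails with probability at most

$$2e^{-\eta^2K/(6k)}\le2e^{-K^{1/3}/6}.$$

So for large $k$ a suitable split exists. Use it, and multiply $\gamma_j$ by $(1+\eta)/(1-\eta)$. The bounds for the other directions remain valid.

The successive sizes of a side decrease geometrically, so its values of $\eta$ sum to $O(k^{-1/2})$. At the end of this stage, every $\gamma_j\le2$ and every side has between $k^3/3$ and $k^3$ elements.

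**Second stage.** For $J\subseteq\{1,\dots,M\}$, a *$J$-slice* is obtained by fixing the coordinates outside $J$. Its size is $V_J=\prod_{j\in J}|Y_j|$. Put $\omega=(\ln k)^2$.

We split sides $1,\dots,M$ once each, into parts of size between $\lceil k^{1/M}\rceil$ and $2\lceil k^{1/M}\rceil$. We maintain that after $i$ splits, each value occurs at most

$$2\omega^i\max(1,V_J/k)$$

times in each $J$-slice. The first stage gives this for $i=0$.

To split side $j=i+1$, fix the sizes of the parts and choose the partition uniformly. Slices with $j\notin J$ are unaffected. Fix a part, a $J$-slice of the resulting box with $j\in J$, and a value. Let $\mu=2\omega^i\max(1,V_J/k)$, where $V_J$ is the new size.

The number of occurrences of the value is the sum of a sample, drawn without replacement, of its counts in $(J\setminus\{j\})$-slices. By the invariant, each term is at most $\mu$ and the mean of the sum is at most $\mu$.

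The expectation of a continuous convex function of such a sum is at most the corresponding expectation for sampling with replacement [15, Theorem 4]. Apply this to $x\mapsto e^{x/\mu}$, and use $e^u\le1+(e-1)u$ on $[0,1]$. By Markov's inequality, the sum exceeds $\omega\mu$ with probability at most $e^{e-1-\omega}$. There are only $k^{O(M)}$ choices of part, slice and value, so some partition preserves the invariant in every part.

The final box has at most $4^Mk$ points. The invariant for $J=\{1,\dots,M\}$ gives the claim. ∎

Fix an odd $M>1/\varepsilon$, and call the agents at the positions $\lfloor jN/M\rfloor$, $0\le j<M$, *special*.

> **Algorithm 4: Release for an arbitrary function**
>
> 1. All agents that are not special publish their inputs.
> 2. Each special agent appends a uniform tag from $\{1,\dots,k^3\}$ to its input. Let $g$ be $q$ viewed as a function of the $M$ tagged inputs, ignoring the tags.
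> 3. Follow a fixed rule for $g$ from Lemma 5.6. Whenever a side is partitioned, the corresponding agent publishes the part containing its tagged input.
> 4. The special agents publish their tagged inputs, which must lie in the final box. Return the value of $g$.

*Proof of Theorem 5.3, part 3.* Full Knowledge gives the hypothesis of Lemma 5.6. For large $k$, (2) and (3) show that at least $(M-1)/2$ special agents are honest.

Given the messages through Step 3, the honest tagged inputs are independent and uniform on their sides. The result can be $c$ only if they match the corresponding coordinates of some point of the box with value $c$. For large $k$, this has probability at most

$$2\cdot4^M(\ln k)^{2M}\,k^{-(M-1)/(2M)}\le\tfrac12k^{-1/2+\varepsilon}.$$

So Algorithm 4 is $k^{-1/2+\varepsilon}$-secure, and Lemma 5.5 applies. ∎

## 6 Discussion

When an equilibrium is required for every $k$, only the two ends of the support matter. Each additional unit of connectivity raises the largest allowed size by exactly one.

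For a given $k$, the probabilities matter as well. A cheater whose duplicates slightly outnumber the honest agents of a ring can be held to a success probability of about $k^{-1/2}$. This is why the uniform prior allows a wider interval than the one found in [4].

Several questions remain open.

1. Theorem 5.3 is asymptotic in $k$, and its constant is sharp only for the modular sum. What is the exact threshold for a small $k\ge3$, and does it depend on $q$?
2. For a given $k$, Theorem 5.1 settles belief-free equilibrium in general graphs. Which beliefs about the topology allow a wider interval, as in rings?
3. Can the priors that admit an equilibrium for a given $k$ be characterized beyond the uniform case?
4. Step 3 of Algorithm 1 relies on simultaneous messages. What are the corresponding thresholds in asynchronous networks?
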